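\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathbb{I}}

\title{Sharp Limits for Sparse Isotonic Regression\\ with Gaussian Input Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Noisy Input Model of Gamarnik and Gaudio, in which a binary monotone function $f$ of $s$ out of $d$ features is estimated from $n$ samples of $(X,f(X+W))$, with $X$ uniform on the cube. They prove consistency for $n=e^{\omega(s^2)}$ and $d=s$, assuming that $f$ is the unique best monotone classifier, with a gap independent of $s$. We determine how far this can be improved when $W$ is Gaussian with a fixed, known variance. Under their assumption with a small fixed quadratic gap, uniformly consistent estimation is possible if and only if $n=s^{\omega(1)}$ and $\log\binom ds=o(n)$. For constant $d=s\ge2$, the minimax squared $L_2$ error under the assumption is of order $n^{-1/2}(\log n/\log\log n)^{(s+1)/2}$. Without the assumption, this rate becomes $(\log\log n/\log n)^{1/2}$, and uniform consistency with growing $s$ requires $n=s^{\omega(s)}$.
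\end{abstract}

\section{Introduction}
A function on $\R^d$ is \emph{$s$-sparse coordinate-wise monotone} if it depends on at most $s$ coordinates and is nondecreasing in each of them. Let $\F_{s,d}$ be the set of Borel functions of this kind with values in $\{0,1\}$. In the \emph{Noisy Input Model} of Gamarnik and Gaudio (\cite{GG}), one observes $n$ independent copies of $(X,Y)$, where
\[Y=f(X+W),\qquad f\in\F_{s,d}.\]
Here $X$ is uniform on $[0,1]^d$, and the unobserved noise $W$ is independent of $X$. Throughout this paper $W\sim N(0,\sigma^2I)$, where $\sigma>0$ is fixed and known.

The analysis in \cite{GG} assumes that $f$ is the unique minimizer over $\F_{s,d}$ of the misclassification probability. When $d=s$ and the gap in this minimization does not shrink with $s$, Corollary 4 of \cite{GG} gives consistency for $n=e^{\omega(s^2)}$. When $s$ is constant, Corollary 5 there gives consistency for $n=\omega(\log d)$. No lower bounds on the sample size are given.

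Our aim is to find the best guarantees that any estimator can have in this model. With a fixed quadratic gap, we show that $e^{\omega(s^2)}$ can be replaced by $s^{\omega(1)}$, and by nothing smaller. More precisely, for $d=s$ large, a small fixed squared error $\delta$ costs $s^{\Theta(\log(1/\delta))}$ samples. For constant $d=s\ge2$ we find the minimax rate up to constant factors, and it is parametric apart from logarithms. We then show that the unique minimizer assumption is responsible for both conclusions. Without it, the rate is logarithmic and the sample size must be superexponential in $s$.

The main work is in the lower bounds, where there are two obstacles. First, the assumption is a fixed point equation: smoothing $f$ and thresholding at $1/2$ must return $f$ on the cube. This operation is one step of the threshold dynamics of \cite{MBO}. We construct exact fixed points by prescribing $f$ outside the cube and solving for it inside. Second, the usual hard monotone functions in high dimension are sensitive to noise, which erases the differences between them. We instead show that a random polynomial of degree $k$ on the Boolean cube is close to a Lipschitz function. This yields monotone functions with as many degrees of freedom at Fourier level $k$ as arbitrary functions have.

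Errors of the present type are known as Berkson errors; see \cite{DHQ} for nonparametric regression in this setting. The closest work is that of Meister (\cite{Meister}), who treats normal errors and a bounded design by analytic continuation. Our upper bound without the assumption uses the same idea. The matching lower bound needs alternatives that are binary and monotone, so linear perturbations are not available. The effect of the endpoints of an interval on the estimation of analytic functions, which is behind our exponent $(s+1)/2$, appears in \cite{Ibragimov}. The use of margin conditions to analyze plug-in classifiers is standard (\cite{AT}). Without noise, learning monotone functions of $s$ variables to small constant error takes $e^{\Omega(\sqrt s)}$ samples (\cite{BT}, \cite{BBL}). Our upper bounds therefore cannot extend to every noise law allowed in \cite{GG}.

Section \ref{sec:alg} describes two estimators. Sections \ref{sec:with} and \ref{sec:without} state the results with and without the assumption. The proofs are in the Appendix.

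\section{Algorithms for the Noisy Input Model}\label{sec:alg}
In any dimension, write $TF(x)=\E F(x+W)$. For $f\in\F_{s,d}$, let
\[\eta_f=Tf\qquad\text{and}\qquad f^\sharp=\I\{\eta_f\ge 1/2\}.\]
These are the regression function and the Bayes classifier. Note that $f^\sharp\in\F_{s,d}$. Norms are taken on the unit cube unless we say otherwise. Both algorithms begin by estimating $\eta_f$.

\subsection{The Net Algorithm}
Given $\epsilon>0$, choose a smallest set $\mathcal N\subseteq\F_{s,d}$ such that every $\eta_f$ with $f\in\F_{s,d}$ is within $L_2$ distance $\epsilon$ of some $\eta_g$ with $g\in\mathcal N$. Compute
\begin{equation}\label{eq:net}
\hat g\in\arg\min_{g\in\mathcal N}\sum_{i=1}^n\left(Y_i-\eta_g(X_i)\right)^2.
\end{equation}
The output is $\hat g^\sharp$ when the unique minimizer assumption is made, and $\hat g$ otherwise. We make no claim of computational efficiency.

\subsection{The Projection Algorithm}
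This algorithm is for $d=s$. Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $k_m(u,v)=\sum_{j<m}L_j(u)L_j(v)$. With $m=\lceil2\log n/\log\log n\rceil$, the output is $\I\{\hat\eta\ge1/2\}$, where
\[\hat\eta(x)=\frac1n\sum_{i=1}^nY_i\prod_{j=1}^sk_m(X_{i,j},x_j).\]

\section{Results under the unique minimizer assumption}\label{sec:with}
\begin{definition}[Discrepancy and Minimax Risk]
For binary functions $f$ and $g$, let $D(f,g)=\PP(f(X)\ne g(X))=\|f-g\|_2^2$. For $\mathcal C\subseteq\F_{s,d}$, let
\[R_n(\mathcal C)=\inf_{\hat f}\sup_{f\in\mathcal C}\E_fD(\hat f,f),\qquad n^\star(\mathcal C,\delta)=\min\{n\ge1:R_n(\mathcal C)\le\delta\}.\]
\end{definition}
The infimum is over all binary-valued estimators. Rounding a real-valued estimator increases its squared $L_2$ error by a factor of at most $4$.

Let $q_f(g)=\PP_f(g(X)\ne Y)$. The following is the assumption of \cite{GG}. Since $q_f$ cannot distinguish functions at discrepancy zero, we identify such functions.
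\begin{assumption}\label{as}
Every $g\in\F_{s,d}$ with $D(f,g)>0$ satisfies $q_f(g)>q_f(f)$.
\end{assumption}
\begin{definition}[Gap]
Let $\U_{s,d}$ be the set of $f\in\F_{s,d}$ satisfying Assumption \ref{as}. For $\kappa>0$, let $\U_{s,d}(\kappa)$ be the set of $f\in\F_{s,d}$ such that $q_f(g)-q_f(f)\ge\kappa D(f,g)^2$ for all $g\in\F_{s,d}$.
\end{definition}

\subsection{Statistical consistency}
The sample complexity is governed by
\[\Lambda(s,\delta)=\left(2+\frac{s}{\log(1/\delta)}\right)^{\log(1/\delta)}.\]
\begin{theorem}\label{thm:high}
There is $\kappa_0=\kappa_0(\sigma)>0$ with the following property. For every $0<\kappa\le\kappa_0$ there are $c,C>0$, depending only on $\sigma$ and $\kappa$, such that for all $2\le s\le d$ and $0<\delta\le c$,
\[\max\left\{\Lambda(s,\delta)^c,\ \frac c{\delta^2}\log\binom ds\right\}\le n^\star(\U_{s,d}(\kappa),\delta)\le\Lambda(s,\delta)^C+\frac C{\delta^3}\log\binom ds.\]
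With no gap condition, $n^\star(\U_{s,d},\delta)\le\Lambda(s,\delta/s)^C+Cs^2\delta^{-3}\log\binom ds$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $0<\kappa\le\kappa_0$, and let $2\le s\le d$ depend on $n$. Then $R_n(\U_{s,d}(\kappa))\to0$ if and only if $\log s=o(\log n)$ and $\log\binom ds=o(n)$.
\end{corollary}
The two conditions are also sufficient under the weaker gap condition of \cite{GG}, in which $\kappa D^2$ is replaced by any fixed nondecreasing function of $D$ that is positive for $D>0$. Even with no gap condition, the first term of the upper bound is $e^{O(\log^2s)}$ for fixed $\delta$.

The estimators of \cite{GG} cannot attain this threshold. For $d=s$, their ``min'' interpolation rule returns $0$ at every point that dominates no sample point. Their risk at $f(z)=\I\{z_1\ge1/2\}$ is therefore at least $1/2-n2^{-s}$.

The lower bound rests on the following fact about the uniform measure on $\{-1,1\}^r$. It is essential that the Lipschitz constant has no factor of $\sqrt{\log r}$, since such a factor would make the resulting lower bound on the risk tend to zero.
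\begin{proposition}\label{prop:lip}
Let $2\le k\le r$ and $N=\binom rk$. For $a\in\{-1,1\}^N$, let $P_a(y)=N^{-1/2}\sum_{|S|=k}a_S\prod_{i\in S}y_i$. For at least half of the vectors $a$, there is a mean-zero function $G_a$ on $\{-1,1\}^r$ such that $\|G_a-P_a\|_2\le1/10$, and flipping one coordinate changes $G_a$ by at most $C_0k^2/\sqrt r$. Here $C_0$ is an absolute constant.
\end{proposition}

\subsection{Constant sparsity}
For constant $s$, Assumption \ref{as} already implies a quadratic gap (Lemma \ref{lem:margin}). With this gap, the argument for Theorem 3 of \cite{GG} gives discrepancy $O(n^{-1/(8s)})$. The optimal rate is as follows.
\begin{theorem}\label{thm:fixed}
Fix $s\ge2$. As $n\to\infty$, with constants depending only on $s$ and $\sigma$,
\[R_n(\U_{s,s})=\Theta\left(\frac1{\sqrt n}\left(\frac{\log n}{\log\log n}\right)^{\frac{s+1}2}\right).\]
The Projection Algorithm attains this rate.
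\end{theorem}
Counting the relevant coefficients of $\eta_f$ would suggest the exponent $s/2$. The additional $1/2$ comes from decision boundaries that run close to a face of the cube.

\section{Results without the unique minimizer assumption}\label{sec:without}
If Assumption \ref{as} is dropped, $f$ can still be recovered, but at a much higher cost.
\begin{theorem}\label{thm:without}
\begin{enumerate}
\item[(a)] For fixed $s\ge2$, it holds that $R_n(\F_{s,s})=\Theta\big(\sqrt{\log\log n/\log n}\big)$, with constants depending only on $s$ and $\sigma$.
\item[(b)] If $2\le s\le d$ depend on $n$ and $R_n(\F_{s,d})\to0$, then $s\log s=o(\log n)$.
\end{enumerate}
\end{theorem}

\section{Conclusion}
For Gaussian input noise, we have found the regime of consistency under a fixed gap, and the minimax rates in fixed dimension with and without Assumption \ref{as}. Two thresholds remain undetermined, already for $d=s$. Under Assumption \ref{as} with no gap condition, $n=s^{\omega(1)}$ is necessary and $n=e^{\omega(\log^2s)}$ is sufficient. Without the assumption, we do not know whether $n=s^{\omega(s)}$ is sufficient.

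\appendix
\section{Preliminaries}\label{app:pre}
Let $\varphi$ and $\Phi$ be the density and distribution function of $N(0,\sigma^2)$, and let $p_0=\Phi(-1)$. Positive constants $c,C$ may change from line to line. In Appendices \ref{app:pre} and \ref{app:high} they do not depend on $s$ or $d$. We write $\mathbf 1$ for the all-ones vector and $\preceq$ for the coordinate-wise order.

We use two standard lower bounds (\cite{Tsy}).
\begin{itemize}
\item \emph{Two-point bound.} If $f,g\in\mathcal C$ give sample laws at total variation distance at most $1/2$, then $R_n(\mathcal C)\ge D(f,g)/4$.
\item \emph{Fano's inequality.} Suppose that $M\ge16$ members of $\mathcal C$ have pairwise discrepancy at least $\Delta$, and that the mutual information between a uniformly chosen member and the sample is at most $\frac14\log M$. Then $R_n(\mathcal C)\ge\Delta/4$.
\end{itemize}
The mutual information is at most $n\log2$, because the labels are binary. It is also at most the largest Kullback--Leibler divergence between two of the sample laws. If $\eta_f$ and $\eta_g$ lie in $[p_0,1-p_0]$ on the cube, their divergence is at most $Cn\|\eta_f-\eta_g\|_2^2$.

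For every measurable binary $g$,
\begin{equation}\label{eq:excess}
q_f(g)-q_f(f^\sharp)=\E\left[|2\eta_f(X)-1|\,\I\{g(X)\ne f^\sharp(X)\}\right].
\end{equation}
Hence Assumption \ref{as} implies $D(f,f^\sharp)=0$. Conversely,
\begin{equation}\label{eq:gap}
D(f,f^\sharp)=0\ \text{ and }\ \PP(|\eta_f(X)-\tfrac12|\le u)\le Mu\ \text{ for all }u>0\quad\Longrightarrow\quad f\in\U_{s,d}(\tfrac1{2M}).
\end{equation}
Indeed, \eqref{eq:excess} is then at least $2u(D(f,g)-Mu)$, and we may take $u=D(f,g)/(2M)$.

\begin{lemma}\label{lem:margin}
If $f\in\F_{s,d}$ and $|\eta_f(x)-1/2|\le1/4$, then $\sum_i\partial_i\eta_f(x)\ge c$. Consequently, $\U_{s,d}=\U_{s,d}(c/s)$.
\end{lemma}
\begin{proof}
Let $S=\{f=1\}$. By monotonicity, $S-u\mathbf1$ contains the Euclidean $u$-neighborhood of $S$. The Gaussian isoperimetric inequality gives $\eta_f(x+u\mathbf1)\ge\Phi(\Phi^{-1}(\eta_f(x))+u)$. Letting $u\downarrow0$ proves the first claim. For $u\le1/4$, it follows that
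\[\PP(|\eta_f(X)-\tfrac12|\le u)\le C\sum_i\int_{[0,1]^d}\partial_i\eta_f\,\I\{|\eta_f-\tfrac12|\le u\}\le 2Csu,\]
since at most $s$ terms are nonzero and each is at most $2u$. Such a bound is trivial for $u>1/4$. Now apply \eqref{eq:gap}.
\end{proof}

We next construct functions that satisfy Assumption \ref{as} exactly. They use only the first $s$ coordinates. Let $r=s-1$, and write $z=(z_1,z')$ with $z'=(z_2,\dots,z_s)$. For a nonincreasing Borel function $t:\R^r\to[0,1]$, the function $\I\{z_1\ge t(z')\}$ is monotone, and its regression function is
\[\eta(x)=\E\,\Phi(x_1-t(x'+W')).\]
On the cube, $p_0\le\eta\le1-p_0$ and $\varphi(1)\le\partial_1\eta\le\varphi(0)$. For $x'\in[0,1]^r$, let $Bt(x')\in[\inf t,\sup t]$ be the unique value of $x_1$ at which $\eta=1/2$. The function $Bt$ is continuous and nonincreasing, and $t\le\tilde t$ implies $Bt\le B\tilde t$. Since $\Phi(u)=\frac12+\varphi(0)u+O(|u|^3)$,
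\begin{equation}\label{eq:linear}
\|Bt-Tt\|_\infty\le C(\sup t-\inf t)^3.
\end{equation}

Let $\pi$ be the coordinate-wise projection of $\R^r$ onto $[0,1]^r$. For nonincreasing functions $b:[0,1]^r\to[0,1]$ and $\psi:\R^r\to[0,1]$, define
\[\overline b(z')=\begin{cases}b(\pi z')&\text{if }z'\succeq0\\1&\text{otherwise,}\end{cases}\qquad
\underline b(z')=\begin{cases}b(\pi z')&\text{if }z'\preceq\mathbf1\\0&\text{otherwise,}\end{cases}\]
and $t_{\psi,b}=\max\{\underline b,\min\{\psi,\overline b\}\}$. All three functions are nonincreasing. The value $t_{\psi,b}(z')$ is always either $\psi(z')$ or $b(\pi z')$. It equals $b(z')$ on $[0,1]^r$. It equals $\psi(z')$ whenever $z'$ has both a coordinate below $0$ and a coordinate above $1$.

\begin{lemma}[Completion]\label{lem:complete}
For every nonincreasing Borel $\psi:\R^r\to[0,1]$, there is a nonincreasing $b$ with values in $[\inf\psi,\sup\psi]$ such that $Bt_{\psi,b}=b$. The function $f(z)=\I\{z_1\ge t_{\psi,b}(z')\}$ belongs to $\U_{s,d}(\varphi(1)/4)$.
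\end{lemma}
\begin{proof}
Let $b^{(0)}\equiv\inf\psi$ and $b^{(j+1)}=Bt_{\psi,b^{(j)}}$. All iterates are nonincreasing functions with values in $[\inf\psi,\sup\psi]$. The iteration preserves order, so $b^{(j)}$ increases pointwise to a limit $b$. By dominated convergence, the identity $\E\Phi(b^{(j+1)}(x')-t_{\psi,b^{(j)}}(x'+W'))=1/2$ passes to the limit. Thus $f$ and $f^\sharp$ both equal $\I\{x_1\ge b(x')\}$ on the cube. Finally, \eqref{eq:gap} applies with $M=2/\varphi(1)$.
\end{proof}
We call $f$ the \emph{completion} of $\psi$, and $b$ its \emph{boundary}. The discrepancy between two completions is the $L_1$ distance between their boundaries.

\section{Proofs for growing sparsity}\label{app:high}
The upper bound requires decay of the Legendre coefficients at a rate that does not depend on the dimension. Write $L_\alpha(x)=\prod_iL_{\alpha_i}(x_i)$ and $|\alpha|=\sum_i\alpha_i$.
\begin{lemma}\label{lem:decay}
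There is $\varrho=\varrho(\sigma)>1$ such that $\sum_\alpha\varrho^{2|\alpha|}\langle TF,L_\alpha\rangle^2\le1$ for all $s$ and all measurable $F:\R^s\to[0,1]$.
\end{lemma}
\begin{proof}
Let $\nu$ be the density of $X_1+W_1$, and consider $T:L_2(\nu)\to L_2[0,1]$ in dimension one. We have $\nu(z)\ge\varphi(|z|+1)$. By Cauchy--Schwarz, if $\|F\|_{L_2(\nu)}\le1$, then $TF$ is entire and bounded by $C$ on the complex disc of radius $4$. Since $L_j$ is orthogonal to the Taylor polynomial of degree $j-1$, we get $|\langle TF,L_j\rangle|\le C4^{-j}$. In particular, $T$ is compact.

The operator $T$ fixes constants and preserves means. By Jensen's inequality, it strictly decreases the norm of every nonconstant function. By compactness, its norm on mean-zero functions is less than $1$. Let $M_\varrho$ multiply $L_j$ by $\varrho^j$. Then $\|M_\varrho T-T\|^2\le C\sum_j(\varrho^j-1)^216^{-j}$, which tends to zero as $\varrho\downarrow1$. So $M_\varrho T$ is a contraction for some $\varrho>1$. Its tensor powers are contractions as well.
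\end{proof}

It follows that, for $\epsilon\le1/2$ and $k=\lceil C\log(1/\epsilon)\rceil$, every $\eta_f$ is within $\epsilon/4$ of a polynomial in its active coordinates with degree at most $k$ and norm at most $1$. A volume bound gives $\log|\mathcal N|\le\log\binom ds+\binom{s+k}k\log(12/\epsilon)$. The usual oracle inequality for least squares over a finite bounded class, which follows from Bernstein's inequality and a union bound, then gives
\begin{equation}\label{eq:oracle}
\E\|\eta_{\hat g}-\eta_f\|_2^2\le C\epsilon^2+\frac Cn\left(\log\binom ds+\binom{s+k}k\log\frac{12}\epsilon\right)\qquad\text{for all }f\in\F_{s,d}.
\end{equation}

We now turn to the ingredients of the lower bound.
\begin{proof}[Proof of Proposition \ref{prop:lip}]
Choose $a$ uniformly at random. Regard $H=\sqrt rP_a$ as a multilinear function on $[-1,1]^r$, and let $g_i=\partial_iH$. For a vertex $y$ and a unit vector $u$, the quantity $u^\top\nabla^2H(y)u$ is a Rademacher sum with variance at most
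\[\frac rN\sum_{|S|=k}k(k-1)\sum_{i,j\in S,\ i\ne j}u_i^2u_j^2\le r\,k(k-1)\frac{k(k-1)}{r(r-1)}\le\frac{k^4}r.\]
Apply Hoeffding's inequality and a union bound over the $2^r$ vertices and a $1/4$-net of the sphere of size $9^r$. With probability at least $3/4$, the operator norm of $\nabla^2H$ is at most $M=Ck^2$ at every vertex. By multilinearity, the same bound then holds throughout $[-1,1]^r$.

At a vertex, $g_i(y)$ is a Rademacher sum of variance $k$, so its fourth moment is at most $3k^2$. By Markov's inequality, with probability at least $3/4$,
\[\E_y\,\Gamma(y)\le12k^2r,\qquad\text{where }\ \Gamma(y)=\sum_ig_i(y)^4.\]
Fix any $a$ with both properties.

Let $K\ge4M$, and let $d_H$ be the Hamming distance. Consider the Lipschitz envelope
\[F(y)=\min_{w\in\{-1,1\}^r}\{H(w)+Kd_H(y,w)\}.\]
A flip changes $F$ by at most $K$. Given $y$, let $w$ be a minimizer and let $J=\{i:w_i\ne y_i\}$. By minimality, Taylor's theorem and H\"older's inequality,
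\[K|J|\le H(y)-H(w)\le2\sum_{i\in J}|g_i(y)|+2M|J|\le2|J|^{3/4}\Gamma(y)^{1/4}+\frac K2|J|.\]
Therefore $|J|\le256\,\Gamma(y)/K^4$.

Let $Z=F-H$, and let $y^i$ denote $y$ with coordinate $i$ flipped. If $i\notin J$, use $w^i$ as a candidate in the definition of $F(y^i)$. This gives $Z(y^i)-Z(y)\le2|g_i(w)-g_i(y)|$. If $i\in J$, use $w$ instead. This gives $Z(y^i)-Z(y)\le2|g_i(y)|-K\le g_i(y)^2/K$. Since $\|\nabla H(w)-\nabla H(y)\|^2\le4M^2|J|$,
\[\sum_i\left(Z(y^i)-Z(y)\right)_+^2\le16M^2|J|+\frac{\Gamma(y)}{K^2}\le\frac{257\,\Gamma(y)}{K^2}.\]
By the Poincar\'e inequality on the Boolean cube,
\[\operatorname{Var}(Z)\le\frac12\E_y\sum_i\left(Z(y^i)-Z(y)\right)_+^2\le\frac{1542\,k^2r}{K^2}.\]
This is at most $r/100$ for $K=C_0k^2$ with $C_0$ large. Take $G_a=(F-\E F)/\sqrt r$.
\end{proof}

\begin{lemma}\label{lem:pack}
Let $2\le k\le r$ and $N=\binom rk$. There are at least $\frac12e^{N/8}$ nondecreasing functions $h_a:\{-1,1\}^r\to[-1,1]$ whose degree-$k$ Fourier parts have pairwise $L_2$ distance at least $ck^{-4}$.
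\end{lemma}
\begin{proof}
A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all sign vectors. We can therefore greedily select at least $\frac12e^{N/8}$ of the vectors in Proposition \ref{prop:lip} so that $\|P_a-P_{a'}\|_2\ge1$ for $a\ne a'$.

Let $K=C_0k^2$, where we may assume $C_0\ge2$. The function $U_a=G_a+\frac K{2\sqrt r}\sum_iy_i$ is nondecreasing and has mean zero. McDiarmid's inequality gives $\PP(|U_a|>u)\le2e^{-u^2/(2K^2)}$. Clipping $U_a$ to $[-K^2,K^2]$ thus changes it by at most $2Ke^{-K^2/4}\le1/10$ in $L_2$. Let $K^2h_a$ be the clipped function. Since $k\ge2$, its degree-$k$ part is within $1/5$ of $P_a$. The pairwise distances in the statement are therefore at least $3/(5K^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
Write $\ell=\log(1/\delta)$ and $\Lambda=\Lambda(s,\delta)$. Note that $\Lambda\ge2^\ell$.

\medskip\noindent\textbf{Upper bound.}
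Let $f\in\U_{s,d}(\kappa)$ and $D=D(\hat g^\sharp,f)$. Wherever $\hat g^\sharp\ne f^\sharp$, we have $|\eta_f-1/2|\le|\eta_{\hat g}-\eta_f|$. By \eqref{eq:excess},
\begin{equation}\label{eq:compare}
\kappa D^2\le q_f(\hat g^\sharp)-q_f(f)\le2\sqrt D\,\|\eta_{\hat g}-\eta_f\|_2.
\end{equation}
Hence $(\E D)^3\le4\kappa^{-2}\E\|\eta_{\hat g}-\eta_f\|_2^2$. Take $\epsilon^2=c\kappa^2\delta^3$ in \eqref{eq:oracle}. Then $\E D\le\delta$ as soon as
\[n\ge\epsilon^{-2}\left(\log\binom ds+\binom{s+k}k\log\frac{12}\epsilon\right).\]
Here $k=\Theta(\ell)$, so $\binom{s+k}k\le(e(1+s/k))^k\le\Lambda^C$. Also $\epsilon^{-2}\log(12/\epsilon)\le\Lambda^C$. This proves the first upper bound. For the second, Lemma \ref{lem:margin} lets us repeat the argument with $\kappa=c/s$, in which case $k=\Theta(\log(s/\delta))$.

\medskip\noindent\textbf{Lower bound in terms of $\Lambda$.}
Take $\kappa_0\le\varphi(1)/4$. The functions $\I\{z_1\ge1/2\}$ and $\I\{z_1\ge1/2+8\delta\}$ are completions of constants. The two-point bound and Pinsker's inequality give
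\begin{equation}\label{eq:param}
n^\star\ge c\delta^{-2}.
\end{equation}

Now let $r=s-1$ and $2\le k\le c_1r$, where $c_1\le1/16$ is a small constant. Regard the functions in Lemma \ref{lem:pack} as functions on $\R^r$, by substituting the signs of $z_i-1/2$ for $y_i$ (with the sign of $0$ equal to $1$). Then
\[Th_a(x')=\sum_S\hat h_a(S)\prod_{i\in S}\chi(x_i),\qquad\chi(u)=2\Phi(u-1/2)-1.\]
The function $\chi$ has mean zero on $[0,1]$, so these products are orthogonal. For $a\ne a'$, we obtain
\[\|Th_a-Th_{a'}\|_1\ge\tfrac12\|Th_a-Th_{a'}\|_2^2\ge c\,\|\chi\|_2^{2k}k^{-8}\ge e^{-C_1k}.\]

Let $f_a$ be the completion of $\psi_a=1/2-\theta h_a$, where $0<\theta\le1/2$, and let $b_a$ be its boundary. For every $x'\in[0,1]^r$, the point $x'+W'$ has both a coordinate below $0$ and a coordinate above $1$, except with probability at most $2(1-p_0)^r$. At such points $t_{\psi_a,b_a}=\psi_a$. Therefore \eqref{eq:linear} gives
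\[\|b_a-1/2+\theta Th_a\|_\infty\le\theta\left(C\theta^2+4(1-p_0)^r\right).\]
Choose $\theta=ce^{-C_1k/2}$, and then $c_1$, so that the right side is at most $\theta e^{-C_1k}/4$. It follows that
\[D(f_a,f_{a'})=\|b_a-b_{a'}\|_1\ge\theta e^{-C_1k}/2\ge8e^{-C_2k}\]
for a constant $C_2\ge6$. We have $N=\binom rk\ge32$. For $n\le N/32$, Fano's inequality with the information bound $n\log2$ gives $R_n\ge2e^{-C_2k}$.

Suppose that $\ell\le c_1s$, and take $k=\lfloor\ell/C_2\rfloor$. For small $\delta$, we have $2\le k\le c_1r$ and $r/k\ge3s/\ell\ge2+s/\ell$. Thus $n^\star\ge\frac1{32}(r/k)^k\ge\Lambda^c$. If instead $\ell>c_1s$, then $\Lambda\le\delta^{-C}$, and \eqref{eq:param} suffices.

\medskip\noindent\textbf{Lower bound in terms of $d$.}
By \eqref{eq:param}, we may assume that $\log\binom ds$ exceeds a large constant. Let $j=\min\{s-1,\lfloor(d-1)/8\rfloor\}$. The sparse Varshamov--Gilbert bound (\cite{Massart}, Lemma 4.10) gives $M$ subsets $S\subseteq\{2,\dots,d\}$ of size $j$, with pairwise symmetric differences of size at least $j/2$ and $\log M\ge cj\log(d/j)\ge c\log\binom ds$. For small $\theta>0$, let
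\[V_S(z)=j^{-1/2}\sum_{i\in S}(z_i-\tfrac12),\qquad f_S(z)=\I\{z_1-\tfrac12+\theta V_S(z)\ge0\}.\]
Then $\eta_{f_S}(x)=\Phi\big((x_1-\frac12+\theta V_S(x))/\sqrt{1+\theta^2}\big)$. By \eqref{eq:gap}, $f_S\in\U_{s,d}(\kappa_0)$ if $\kappa_0$ is small enough. Integrating first in $x_1$, and then using Khintchine's inequality,
\[D(f_S,f_{S'})\ge\theta\|V_S-V_{S'}\|_1-2\E\left(\theta|V_S(X)|-\tfrac12\right)_+\ge c\theta-C\theta^2.\]
Given $X$, the label is determined by a Gaussian variable with mean $X_1-\frac12+\theta V_S(X)$ and variance $\sigma^2(1+\theta^2)$. So the divergences between sample laws are at most $Cn\theta^2$. Fano's inequality, with $\theta$ a large constant times $\delta$, gives $n^\star\ge c\delta^{-2}\log\binom ds$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Under the two conditions, the second term of \eqref{eq:oracle} tends to zero for every fixed $\epsilon$. Let $\epsilon$ tend to zero slowly. By the second inequality in \eqref{eq:compare}, the expected excess misclassification probability tends to zero uniformly. Any fixed gap function then gives consistency.

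Conversely, suppose that $R_n\to0$, and fix a small $\delta=e^{-\ell}$. For large $n$, Theorem \ref{thm:high} gives $\log\binom ds\le C\delta^2n$ and
\[\log n\ge c\,\ell\log(2+s/\ell)\ge\frac{c\,\ell}{\log\ell}\log s.\]
For the last inequality, consider $s\ge\ell^2$ and $s<\ell^2$ separately. Now let $\delta\to0$.
\end{proof}

\section{Proofs for constant sparsity}
In this appendix, constants may depend on $s$, and $m$ is large. We record two facts. First, expansion in Legendre polynomials shows the following.
\begin{itemize}
\item[(P)] If a polynomial has degree at most $m$ in each variable and $L_2$ norm at most $1$ on the unit cube, then the absolute values of its coefficients sum to at most $C^m$.
\end{itemize}
Second, let $|F|\le1$, and let $\hat F(\alpha)$ be its orthonormal Hermite coefficients with respect to $N(0,\sigma^2I)$. The generating function of the Hermite polynomials and Cauchy--Schwarz give
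\begin{equation}\label{eq:hermite}
TF(x)=\sum_\alpha\frac{\hat F(\alpha)\,x^\alpha}{\sigma^{|\alpha|}\sqrt{\alpha!}},\qquad
\sum_{|\alpha|\ge m}\frac{|\hat F(\alpha)\,x^\alpha|}{\sigma^{|\alpha|}\sqrt{\alpha!}}\le\left(\frac Cm\right)^{m/2}\quad\text{for }x\in[-1,1]^s.
\end{equation}

The next lemma produces a prescribed polynomial on the cube by smoothing a function supported in a small box outside it.
\begin{lemma}\label{lem:control}
Let $I\subseteq[-1,0]$ be an interval of length $1/m$. Let $P$ be a polynomial of degree at most $m$ in each of $r=s-1$ variables, with $|P|\le1$ on $[0,1]^r$. There is an $m^{Cm}$-Lipschitz function $v$ on $\R^r$, vanishing outside $I^r$, such that $|Tv-P|\le m^{-7m}$ on $[0,1]^r$.
\end{lemma}
\begin{proof}
By (P) and by taking products, it suffices to obtain error $m^{-8m}$ for $r=1$ and $P(x)=x^l$ with $l\le m$. Let $M=20m$ and $h=1/(mM)$. Let $\chi$ be the triangular probability density on the leftmost subinterval of $I$ of length $h$. For $v(z)=e^{z^2/(2\sigma^2)}\sum_{j<M}a_j\chi(z-jh)$, we have
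\[Tv(x)=G(x)\sum_{j<M}a_je^{jhx/\sigma^2},\qquad G(x)=\varphi(x)\int e^{xz/\sigma^2}\chi(z)\,dz.\]
The sum is an arbitrary polynomial of degree less than $M$ in $u=\sigma^2(e^{hx/\sigma^2}-1)/h$. If $x\in[0,1]$, then $u\in[0,2]$.

On the complex disc $|u|\le\sqrt M$, the inverse $x(u)$ is analytic and $|x(u)|\le2\sqrt M$. Since $h\sqrt M\to0$, we also have $|G(x(u))|\ge e^{-CM}$ there. So $x^l/G(x)$ is analytic in $u$ on this disc, and bounded by $e^{CM}(2\sqrt M)^m\le m^m$. Its Taylor polynomial of degree $M-1$ has error at most $2m^m(2/\sqrt M)^M\le m^{-9m}$ on $[0,2]$. Choose the $a_j$ to represent this polynomial. Since $G\le C$ on $[0,1]$, the required error bound follows. Finally, $\sum_j|a_j|\le Mm^m(2\sigma^2/h)^M\le m^{Cm}$, which bounds the Lipschitz constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
We use the standard relations $|k_m(u,v)|\le k_m(0,0)=m^2$, $\int_0^1k_m(u,v)^2dv=k_m(u,u)\ge1$, and $\int_0^1k_m(u,u)\,du=m$.

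\medskip\noindent\textbf{Upper bound.}
Let $V(x)=\prod_jk_m(x_j,x_j)$. The variance of $\hat\eta(x)$ is at most $V(x)/n$. By \eqref{eq:hermite} and the choice of $m$, the function $\eta_f$ is uniformly within $n^{-1/2}$ of a polynomial of degree less than $m$. The kernel reproduces this polynomial, so the bias is at most $(1+\sqrt{V(x)})n^{-1/2}$. By Chebyshev's inequality, the output differs from $f^\sharp$ at $x$ with probability at most
\[\min\left\{1,\frac{5V(x)}{n(\eta_f(x)-1/2)^2}\right\}.\]
The integral of this expression over $\{|\eta_f-1/2|>1/4\}$ is at most $80m^s/n$.

Let $V_i=m^2\prod_{j\ne i}k_m(x_j,x_j)$, which bounds $V$ and does not depend on $x_i$. By Lemma \ref{lem:margin}, the integral over the rest of the cube is at most
\[C\sum_{i=1}^s\int\partial_i\eta_f\min\left\{1,\frac{5V_i}{n(\eta_f-1/2)^2}\right\}dx\le C\sum_{i=1}^s\int\sqrt{\frac{V_i}n}\,dx\le C\sqrt{\frac{m^{s+1}}n}.\]
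In the first inequality we changed variables from $x_i$ to $\eta_f$, and used $\int_\R\min\{1,a^2/u^2\}\,du=4a$. Since $D(f,f^\sharp)=0$, the upper bound follows.

\medskip\noindent\textbf{Lower bound.}
Set
\[m=\left\lfloor\frac{\log n}{8C_3\log\log n}\right\rfloor,\qquad\epsilon=c_2\sqrt{\frac{m^{s+1}}n},\qquad\lambda=\epsilon\,m^{C_3m},\qquad\beta=m^{-3},\qquad\tau=m^{-5}.\]
The constant $C_3\ge1$ is fixed in Step 2, and $c_2\le1$ is fixed in Step 4. Since $m^{C_3m}\le n^{1/8}$, we have $\lambda=o(\beta)$ and $\lambda^2\le\epsilon/m$ for large $n$.

\smallskip\noindent\emph{Step 1: target perturbations.}
There are $e^{cm^r}$ polynomials $P_a$ as in Lemma \ref{lem:control} with pairwise $L_1$ distance at least $c$. To see this, divide $[0,1]^r$ into $l^r$ equal cubes and put a pyramid of height $\pm1/2$ on each. The Varshamov--Gilbert bound gives $e^{l^r/8}$ such functions at pairwise $L_1$ distance at least a constant. By Jackson's theorem, each is uniformly within $Cl/m$ of a polynomial of degree at most $m$ in each variable. Take $l$ to be a small constant times $m$, rounded down. We also include $P_0=0$ as a reference.

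In the first coordinate we use a function concentrated near $0$:
\[\omega(x_1)=\frac{\varphi(x_1-\beta)}{\varphi(0)\,m^2}\;k_m\!\left(0,\frac{e^{\tau x_1/\sigma^2}-1}{e^{\tau/\sigma^2}-1}\right).\]
It satisfies $\|\omega\|_\infty\le1$ and $\|\omega\|_2\le C/m$. Markov's inequality for polynomials bounds the derivative of $k_m(0,\cdot)/m^2$ by $2m^2$, so $\omega\ge1/2$ on $[0,\beta]$. Expanding in powers of $e^{\tau x_1/\sigma^2}$ and using (P), we can write
\[\omega(x_1)=\sum_{j<m}w_j\,\varphi(x_1-\beta-j\tau),\qquad\sum_j|w_j|\le(C/\tau)^m\le m^{6m}.\]

\smallskip\noindent\emph{Step 2: the functions.}
Let $I_j=[-(j+1)/m,-j/m)$ for $0\le j<m$. Let $v_{a,j}$ be given by Lemma \ref{lem:control} for $P_a$ and $I_j$, with $v_{0,j}=0$. The function $v_a=\sum_jw_jv_{a,j}$ vanishes outside $[-1,0]^r$, and it is $m^{C_3m}$-Lipschitz for a suitable $C_3$. Therefore
\[u_a(z')=\lambda\sum_{i=2}^s\min\{1,(-z_i)_+\}-\epsilon v_a(z')\]
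is nonincreasing, with values in $[0,r\lambda]$. Define the nonincreasing function
\[\psi_a(z')=\begin{cases}0&\text{if }z_2\ge0\\\beta+j\tau+u_a(z')&\text{if }z_2\in I_j\\\beta+m\tau+u_a(z')&\text{if }z_2<-1.\end{cases}\]
Let $f_a$ be its completion, with boundary $b_a$ and regression function $\eta_a$, and let $t_a=t_{\psi_a,b_a}$.

We have $0\le t_a\le(1+o(1))\beta$, and $t_a=0$ when $z_2>1$. By \eqref{eq:linear}, $b_a\le(1-p_0+o(1))\beta\le\beta$. It follows that $t_a=\psi_a$ when $z_2<0$. On the remaining slab $0\le z_2\le1$, we have $t_a=\underline b_a$.

\smallskip\noindent\emph{Step 3: the effect of completion.}
On the cube,
\[\eta_a(x)-\eta_0(x)=\int\left[\Phi(x_1-t_a(z'))-\Phi(x_1-t_0(z'))\right]\prod_{i=2}^s\varphi(x_i-z_i)\,dz'.\]
The bracket vanishes unless $-1\le z_2\le1$. For $z_2\in I_j$ it equals $\epsilon w_jv_{a,j}(z')\varphi(x_1-\beta-j\tau)+O(\lambda^2)$. Let $F_a$ denote the contribution of the slab $0\le z_2\le1$. By Lemma \ref{lem:control}, uniformly on the cube,
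\begin{equation}\label{eq:decomp}
\eta_a(x)-\eta_0(x)=\epsilon\,\omega(x_1)P_a(x')+F_a(x)+O(\epsilon/m).
\end{equation}
Let $\Delta_a=\|b_a-b_0\|_\infty$. Then $\|F_a\|_\infty\le(1-p_0)\varphi(0)\Delta_a$. Differentiation under the integral shows that all derivatives of $F_a$ of order at most $2s$ are bounded by $C\Delta_a$.

For $x_1\in[0,\beta]$ we have $\partial_1\eta_a\ge\varphi(2\beta)$. Since $\eta_a(b_a(x'),x')=\eta_0(b_0(x'),x')=1/2$,
\[\varphi(2\beta)\Delta_a\le\|\eta_a-\eta_0\|_\infty\le2\epsilon+(1-p_0)\varphi(0)\Delta_a.\]
Thus $\Delta_a\le C\epsilon$, and the functions $F_a/\epsilon$ lie in a fixed ball of $C^{2s}([0,1]^s)$. Such a ball is covered by $e^{C\sqrt m}$ sets of uniform diameter $1/m$ (\cite{KT}). Since $r\ge1$, one of these sets contains $F_a/\epsilon$ for at least $e^{cm^r}$ indices $a\ne0$, with a smaller $c$. Keep only those indices. For them, \eqref{eq:decomp} gives
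\[\eta_a(x)-\eta_{a'}(x)=\epsilon\,\omega(x_1)\left(P_a(x')-P_{a'}(x')\right)+O(\epsilon/m).\]

\smallskip\noindent\emph{Step 4: separation and information.}
Evaluate the last identity at $x_1=b_a(x')\in[0,\beta]$, and use $\partial_1\eta_{a'}\le\varphi(0)$. This gives
\[\varphi(0)\,|b_a(x')-b_{a'}(x')|\ge\frac\epsilon2|P_a(x')-P_{a'}(x')|-\frac{C\epsilon}m.\]
Hence $D(f_a,f_{a'})\ge c\epsilon$ for $a\ne a'$. The same identity gives $\|\eta_a-\eta_{a'}\|_2\le C\epsilon/m$. So the divergences between sample laws are at most $Cn\epsilon^2/m^2=Cc_2^2m^r$. For $c_2$ small enough, Fano's inequality yields $R_n(\U_{s,s})\ge c\epsilon$.
\end{proof}

\section{Proofs without the unique minimizer assumption}
Both lower bounds in Theorem \ref{thm:without} come from one example in the plane.
\begin{lemma}\label{lem:plane}
For all large $m$, there are $f,g\in\F_{2,2}$ with the following properties, where the constants depend only on $\sigma$.
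\begin{enumerate}
\item Both equal $\I\{z_1+z_2\ge1\}$ when $|z_1+z_2-1|>C/\sqrt m$.
\item The events $\{f(X)>g(X)\}$ and $\{f(X)<g(X)\}$ each have probability at least $c/\sqrt m$.
\item On $[0,1]^2$, it holds that $|\eta_f-\eta_g|\le(C/m)^{m/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, $\|\cdot\|_1$ is the norm on $\R$. The weighted Markov--Bernstein inequality (\cite{Freud}, \cite{NT}) states that $\|p'\varphi\|_1\le C\sqrt m\|p\varphi\|_1$ for polynomials $p$ of degree at most $m$. Using $|u|\le1+u\tanh u$ and integrating by parts, we also get $\|p\varphi'\|_1\le C\|p\varphi\|_1+\|p'\varphi\|_1$. Hence, on the space $\mathcal V=\{p\varphi:\deg p\le m\}$,
\[\|\psi'\|_1\le C_4\sqrt m\,\|\psi\|_1.\]
Let $\ell=1/(5C_4\sqrt m)$ and $J_j=[j\ell,(j+1)\ell]$ for $j\in\mathbb Z$. For any points $\xi_j\in J_j$ and any $\psi\in\mathcal V$,
\begin{equation}\label{eq:sampling}
\sum_j|\psi(\xi_j)|\ge\frac{\|\psi\|_1}\ell-\|\psi'\|_1\ge4\|\psi'\|_1.
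\end{equation}

We grow two families of sets while keeping their Gaussian moments matched. Let $a_j=(j+\frac14)\ell$, $b_j=(j+\frac34)\ell$ and $y_0=\ell/12$. For $0\le y\le y_0$, let
\[A_y=\bigcup_j[a_j-2y,\ a_j+2y],\qquad B_y=\bigcup_j[b_j-2y,\ \xi_j(y)].\]
Here $\xi_j(0)=b_j$, and the speeds $\xi_j'\in[1,3]$ are to be chosen. The two intervals with index $j$ stay disjoint and inside $J_j$. For $\psi\in\mathcal V$,
\begin{equation}\label{eq:flow}
\frac d{dy}\left(\int_{A_y}\psi-\int_{B_y}\psi\right)=\Gamma_y(\psi)-\sum_j(\xi_j'-2)\psi(\xi_j),
\end{equation}
where
\[\Gamma_y(\psi)=2\sum_j\left[\psi(a_j-2y)+\psi(a_j+2y)-\psi(b_j-2y)-\psi(\xi_j)\right].\]
By \eqref{eq:sampling}, $|\Gamma_y(\psi)|\le4\|\psi'\|_1\le\sum_j|\psi(\xi_j)|$. The Hahn--Banach theorem gives $w_j\in[-1,1]$ such that $\Gamma_y(\psi)=\sum_jw_j\psi(\xi_j)$ for all $\psi\in\mathcal V$. The speeds $\xi_j'=2+w_j$ then make \eqref{eq:flow} vanish.

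Choose the speeds in this way at each multiple of a step size $\zeta$, and keep them constant in between. Then \eqref{eq:flow} is at most $C\zeta\sum_j\sup_{J_j}|\psi'|$ in absolute value. The space $\mathcal V$ has finite dimension. So, for $\zeta$ small enough and all $y$, the Hermite coefficients of $\I_{A_y}-\I_{B_y}$ of degree at most $m$ have $\ell_2$ norm at most $m^{-m}$. By \eqref{eq:hermite} in dimension one,
\begin{equation}\label{eq:levels}
|T(\I_{A_y}-\I_{B_y})|\le(C/m)^{m/2}\quad\text{on }[-1,1].
\end{equation}

Let $h_A(u)=\int_0^{y_0}\I_{A_y}(u)\,dy$, and define $h_B$ likewise. These functions are $1$-Lipschitz, because all endpoints move outward at speed at least $1$. In the orthonormal coordinates $u=(z_1-z_2)/\sqrt2$ and $v=(z_1+z_2-1)/\sqrt2$, the functions $f=\I\{v\ge h_A(u)\}$ and $g=\I\{v\ge h_B(u)\}$ are therefore monotone. Property 1 holds since $0\le h_A,h_B\le y_0$.

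Over each $J_j$, the regions under $h_A$ and $h_B$ are disjoint and have area at least $c\ell^2$. At least $c/\ell$ of these pairs of regions lie in the unit square, which gives Property 2. Finally,
\[(\eta_g-\eta_f)(u,v)=\int_0^{y_0}\varphi(v-y_0+y)\,T(\I_{A_y}-\I_{B_y})(u)\,dy,\]
so Property 3 follows from \eqref{eq:levels}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:without}(a)]
Constants in this proof may depend on $s$.

\medskip\noindent\textbf{Upper bound.}
Let $f\in\F_{s,s}$. Let $Z,Z'\sim N(0,\sigma^2I)$ be jointly Gaussian with correlation $1-1/m$ in each coordinate. Then $U=(Z+Z')/2$ and $V=(Z-Z')/2$ are independent. By monotonicity,
\[|f(Z)-f(Z')|\le f(U+\|V\|_\infty\mathbf1)-f(U-\|V\|_\infty\mathbf1).\]
Given $V$, the expectation of the right side is at most the total variation distance between two translates of $U$, which is at most $C\|V\|_\infty$. Hence
\[\sum_{|\alpha|\ge m}\hat f(\alpha)^2\le2\sum_\alpha\left(1-(1-1/m)^{|\alpha|}\right)\hat f(\alpha)^2=\E(f(Z)-f(Z'))^2\le\frac C{\sqrt m}.\]

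Now let $F=f-g$ with $f,g\in\F_{s,s}$. By \eqref{eq:hermite}, the Taylor polynomial of $TF$ of degree $2m-1$ has $L_2$ norm at most $\|TF\|_2+(C/m)^m$. By (P), for $|\alpha|<m$,
\[|\hat F(\alpha)|\le C^mm^{m/2}\left(\|TF\|_2+m^{-m}\right).\]
The Gaussian density is bounded below on the cube. Therefore, for large $m$,
\[D(f,g)\le C\sum_\alpha\hat F(\alpha)^2\le\frac C{\sqrt m}+C^mm^m\|\eta_f-\eta_g\|_2^2.\]
Apply this to the estimator \eqref{eq:net} with $\epsilon=n^{-1/2}$, for which \eqref{eq:oracle} is at most $n^{-1+o(1)}$. For $m=\lfloor\frac12\log n/\log\log n\rfloor$ we have $C^mm^m=n^{1/2+o(1)}$. The risk is thus at most $C/\sqrt m$.

\medskip\noindent\textbf{Lower bound.}
Use Lemma \ref{lem:plane} on the first two coordinates, with $m=\lceil3\log n/\log\log n\rceil$. The sample laws have total variation distance at most $n(C/m)^{m/2}=o(1)$. The two-point bound gives $R_n\ge c/\sqrt m$.
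\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:without}(b)]
Suppose that $\log n\le Ks\log s$ along a subsequence, for a constant $K\ge1$. Then $s\to\infty$ along it. Below, constants depend only on $\sigma$ and $K$.

Let $r=\lfloor s/2\rfloor$, and take $f,g$ from Lemma \ref{lem:plane} with $m=\lceil3Ks\rceil$. For a monotone $F:\{0,1\}^r\to\{0,1\}$, define
\[F_f(z)=F\big(f(z_1,z_2),\dots,f(z_{2r-1},z_{2r})\big),\]
and define $F_g$ likewise. Both belong to $\F_{s,d}$. Given $X$, the arguments of $F$ at $z=X+W$ are independent Bernoulli variables. By Property 3, the two sample laws have total variation distance at most $nr(C/m)^{m/2}=o(1)$. It remains to find $F$ with $D(F_f,F_g)\ge c$.

We use Talagrand's random formula (\cite{Tal}), whose noise sensitivity was shown in \cite{MO}. Let $w=\lceil\sqrt r\rceil$. Let $F$ be the disjunction of a Poisson number, with mean $2^w$, of independent terms. Each term is the conjunction of $w$ variables sampled uniformly with replacement.

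Let $\xi_i=f(X_{2i-1},X_{2i})$ and $\xi_i'=g(X_{2i-1},X_{2i})$, where the subscripts denote coordinates of $X$. Let $\alpha$, $\alpha'$ and $\alpha''$ be the fractions of indices with $\xi_i=1$, with $\xi_i'=1$, and with both. By Properties 1 and 2 and Chebyshev's inequality, for large $r$, with probability at least $1/2$,
\[|\alpha-\tfrac12|\le\frac C{\sqrt r},\qquad|\alpha'-\tfrac12|\le\frac C{\sqrt r},\qquad\alpha-\alpha''\ge\frac c{\sqrt r}.\]
Condition on such a value of $X$. The number of terms satisfied by $\xi'$ is Poisson with mean $(2\alpha')^w\le C$. The number satisfied by $\xi$ but not by $\xi'$ is an independent Poisson variable, with mean $(2\alpha)^w-(2\alpha'')^w\ge c$. So $F(\xi)=1$ and $F(\xi')=0$ with probability at least $c$.

By averaging, some fixed $F$ has $D(F_f,F_g)\ge c$. The two-point bound then shows that $R_n(\F_{s,d})$ does not tend to zero.
\end{proof}

\end{document}
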